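\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\rank}{rank}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Rreg}{\mathcal{R}_{reg}}
\newcommand{\scal}[1]{\langle #1\rangle}

\title{A short proof of unbiased low rank recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadratic envelope of the rank is a continuous penalty which does not shrink large singular values. Carlsson, Gerosa and Olsson proved that, under a lower restricted isometry condition and moderate noise, least squares with this penalty has exactly one stationary point of low rank, and that this point is both the global minimizer and the best fit of that rank. We give a short proof of their theorem, using only Mirsky's inequality for singular values. The proof needs neither the vector version of the theory nor the machinery that lifts it to matrices, and it allows a higher noise level.
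\end{abstract}

\section{Introduction}

Suppose that a matrix $X_0$ of rank $K\geq 1$ is to be estimated from data $b=\A X_0+\epsilon$. Here $\epsilon$ is noise and $\A$ is a real-linear map from the real or complex $n_1\times n_2$ matrices to $\mathbb{R}^m$. When $K$ is known, the natural estimate is a \emph{best rank $K$ solution}, that is, a solution of
\begin{equation}\label{best}
\min_{\rank X\leq K}\|\A X-b\|.
\end{equation}
When it is not, one can fix $\mu>0$ and minimize
\begin{equation}\label{R}
\RR(X)=\mu\rank X+\|\A X-b\|^2 .
\end{equation}
This functional is discontinuous. The convex envelope computed by Larsson and Olsson \cite{LO} leads to the continuous substitute
\begin{equation}\label{Rreg}
\Rreg(X)=\Q(X)+\|\A X-b\|^2,\qquad \Q(X)=\sum_{i=1}^n r_\mu(\sigma_i(X)),
\end{equation}
where $r_\mu(t)=\mu-(\sqrt\mu-t)_+^2$, $n=\min(n_1,n_2)$, and $\sigma_1(X)\geq\dots\geq\sigma_n(X)$ are the singular values. Since $\Rreg$ is in general not convex, one needs to know when a stationary point found by an algorithm is the desired estimate.

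\subsection{The LRIP-condition and stationary points}

We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the operator norm of $\A$. Matrices carry the real scalar product $\scal{X,Y}=\operatorname{Re}\operatorname{tr}(Y^*X)$. Let $\alpha$ be the largest number such that
\begin{equation}\label{lrip}
\|\A H\|^2\geq\alpha\|H\|^2\qquad\text{whenever }\rank H\leq 2K.
\end{equation}
In the notation of \cite{CGO}, $\alpha=1-\delta_{2K}^-$. As there, we assume the lower restricted isometry property (LRIP) $\alpha>0$. A matrix $Y$ is a \emph{stationary point} of $\Rreg$ if
\begin{equation}\label{statdef}
\Rreg(X)\geq\Rreg(Y)+o(\|X-Y\|)\qquad\text{as }X\to Y.
\end{equation}
This is equivalent to the subdifferential condition used in \cite[Section 3]{CGO}.

\subsection{Key contributions}

Our purpose is to give a simple proof of the main theorem of Carlsson, Gerosa and Olsson.

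\begin{theorem}[{\cite[Theorem 1.1]{CGO}}]\label{main}
Let $\|\A\|<1$, $\rank X_0=K$ and $b=\A X_0+\epsilon$, with
\begin{equation}\label{hyp}
\|\epsilon\|\leq\frac{\alpha^{3/2}\sqrt\mu}{3},\qquad
\sigma_K(X_0)>\Big(\frac1\alpha+\alpha\Big)\sqrt\mu .
\end{equation}
Then \eqref{best} has exactly one solution $X_B$, which is also the only global minimizer of $\RR$ and of $\Rreg$. It satisfies
\[
\|X_B-X_0\|\leq 2\|\epsilon\|/\sqrt\alpha,
\]
and every other stationary point of $\Rreg$ has rank greater than $K$.
\end{theorem}

The same proof gives more.

\begin{theorem}\label{more}
Theorem \ref{main} remains true with \eqref{hyp} replaced by
\begin{equation}\label{hyp2}
\|\epsilon\|\leq\frac{\sqrt\mu}{3},\qquad
\sigma_K(X_0)>\max\Big\{\frac{3\sqrt\mu}{2},\ \frac{\sqrt\mu}{\alpha}+\frac{3\|\epsilon\|}{\sqrt\alpha}\Big\}.
\end{equation}
\end{theorem}

To see that \eqref{hyp} implies \eqref{hyp2}, note that $\alpha\leq\|\A\|^2<1$, that $1/\alpha+\alpha>2$, and that \eqref{hyp} gives $3\|\epsilon\|/\sqrt\alpha\leq\alpha\sqrt\mu$.

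The proof in \cite{CGO}, the only earlier one known to us, verifies a uniqueness criterion which goes back to Olsson, Carlsson, Andersson and Larsson \cite{OCAL}. That criterion rests on a sharp monotonicity inequality for the subdifferential of $\Q+\|\cdot\|^2$. The inequality is established for vectors by case analysis \cite{CGOvec,OCAL}, and is then lifted to matrices through Lewis's subdifferential formula \cite{Lewis} and the extreme points of the set of complex doubly substochastic matrices \cite{ACP}. Global minimizers are handled by the general theory of quadratic envelopes \cite{Carlsson}, and a separate estimate excludes minimizers of rank below $K$.

We bypass the criterion altogether, by first comparing a stationary point with the ground truth. One application of Mirsky's inequality shows that every stationary point of rank at most $K$ lies within $\sigma_K(X_0)/3$ of $X_0$. All such points therefore have exactly $K$ non-zero singular values, all of them in the region where $r_\mu$ is constant. The Eckart--Young argument then shows that any two coincide with the global minimizer.

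The new ingredient is the comparison with $X_0$, namely Proposition \ref{near}(a) and its consequence Proposition \ref{local}. The strategy of first placing stationary points near the truth is familiar from sparse regression; see Zhang and Zhang \cite{ZZ} and Loh and Wainwright \cite{LW}. The final comparison of two points follows the treatment of rank constraints by Barber and Ha \cite{BH} and Ha, Liu and Barber \cite[Lemma 3]{HLB}. Lemmas \ref{round} and \ref{svd} are known, and we include direct proofs so that no work is left to the references.

Section \ref{sec:relax} relates the minimizers of $\RR$ and $\Rreg$. Section \ref{sec:stat} derives two inequalities valid at stationary points, and Section \ref{sec:unique} uses them to prove the theorems.

\section{Relaxation of the rank penalty}\label{sec:relax}

After dividing all matrices, $b$ and $\epsilon$ by $\sqrt\mu$, and both functionals by $\mu$, we may assume that $\mu=1$. We do so from now on and write $r=r_1$. Thus $r(t)=2t-t^2$ on $[0,1]$, $r(t)=1$ for $t\geq1$, and $r'(t)=2(1-t)_+$.

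The following lemma is a special case of the main result of \cite{Carlsson}. We prove it by rounding one singular value at a time, in the spirit of Soubies, Blanc-F\'eraud and Aubert \cite{SBA}, who treat vectors.

\begin{lemma}\label{round}
If $\|\A\|<1$, then $\RR$ and $\Rreg$ have the same global minimizers.
\end{lemma}

\begin{proof}
We have $\Rreg\leq\RR$, with equality at matrices that have no singular value in $(0,1)$. Suppose that $Y$ has a singular value $y\in(0,1)$, with unit singular vectors $u,v$. On $[0,1]$ the function $t\mapsto\Rreg(Y+(t-y)uv^*)$ is a quadratic polynomial with leading coefficient $\|\A(uv^*)\|^2-1<0$. Hence one of the replacements of $y$ by $0$ or $1$ strictly decreases $\Rreg$. Repeating this, we reach a matrix $Y'$ with
\[
\RR(Y')=\Rreg(Y')<\Rreg(Y)\leq\RR(Y).
\]
So in minimizing either functional we may discard all such $Y$, and on the remaining matrices the two functionals agree.
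\end{proof}

\section{Properties of stationary points}\label{sec:stat}

The one result we quote is Mirsky's inequality \cite{Mirsky}: for real or complex $n_1\times n_2$ matrices $X$ and $Z$,
\begin{equation}\label{mirsky}
\sum_{i=1}^n\big(\sigma_i(X)-\sigma_i(Z)\big)^2\leq\|X-Z\|^2 .
\end{equation}
We combine it with the identity
\begin{equation}\label{square}
\|X-(Y+tF)\|^2-t^2\|F\|^2=\|X-Y\|^2-2t\scal{F,X-Y}.
\end{equation}
To each matrix $Y$ we associate
\[
F_Y=\A^*(b-\A Y).
\]
The gradient of the data term at $Y$ is $-2F_Y$, so \eqref{statdef} reads
\begin{equation}\label{stat}
2\scal{F_Y,X-Y}\leq\Q(X)-\Q(Y)+o(\|X-Y\|).
\end{equation}

We first show that a stationary point $Y$ shares singular vectors with $F_Y$. This is contained in Lewis's formula \cite{Lewis}; the proof below adapts an idea of Drusvyatskiy and Kempton \cite{DK}. For $y\in\mathbb{R}^n$, let $\Lambda_y$ be the $n_1\times n_2$ diagonal matrix with diagonal $y$.

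\begin{lemma}\label{svd}
Let $Y$ be a stationary point of $\Rreg$ and let $y=\sigma(Y)$. There are unitary matrices $U,V$ and a vector $f\in\mathbb{R}^n$ such that
\[
Y=U\Lambda_yV^*,\qquad F_Y=U\Lambda_fV^*,\qquad 0\leq f_i\leq(1-y_i)_+ .
\]
In particular $\sigma_1(F_Y)\leq1$.
\end{lemma}

\begin{proof}
Write $F=F_Y$. For $t>0$ take a singular value decomposition $Y+tF=U_t\Lambda_{z_t}V_t^*$ and put $W_t=U_t\Lambda_yV_t^*$. By \eqref{mirsky},
\[
\|W_t-(Y+tF)\|=\|z_t-y\|\leq t\|F\|,
\]
so $W_t\to Y$ as $t\to0$. Since $\Q(W_t)=\Q(Y)$, \eqref{square} and \eqref{stat} give
\[
\|W_t-Y\|^2\leq 2t\scal{F,W_t-Y}\leq t\cdot o(\|W_t-Y\|).
\]
Thus $W_t-Y=o(t)$, which means that $U_t\Lambda_{(z_t-y)/t}V_t^*\to F$. By compactness, $U_t$, $V_t$ and $(z_t-y)/t$ have limits $U$, $V$ and $f$ along some sequence $t\to0$. This gives both factorizations, with $f_i\geq0$ whenever $y_i=0$.

Now apply \eqref{stat} to the matrix obtained by replacing $y_i$ with $y_i+h\geq0$ in $U\Lambda_yV^*$. We get $2f_ih\leq r'(y_i)h+o(|h|)$. Taking $h>0$ yields $f_i\leq(1-y_i)_+$. If $y_i>0$ we may also take $h<0$, which yields $f_i\geq(1-y_i)_+\geq0$.
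\end{proof}

Both parts of the next proposition say that, for a suitable $t>0$, the matrix $X$ is no closer to $Y+tF_Y$ than $Y$ is. Part (b) is the local concavity bound for the rank constraint from \cite{BH}.

\begin{proposition}\label{near}
Let $Y$ be a stationary point of $\Rreg$ and let $\rank X\leq K$.
\begin{itemize}
\item[(a)] If $\sigma_K(X)\geq1$, then
\[
\scal{F_Y,X-Y}\leq\frac{1}{\sigma_K(X)}\|X-Y\|^2 .
\]
\item[(b)] If $\rank Y=K$ and $\sigma_K(Y)\geq1$, then
\[
\scal{F_Y,X-Y}\leq\frac{\sigma_1(F_Y)}{2\sigma_K(Y)}\|X-Y\|^2 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $F_Y\neq0$. By Lemma \ref{svd}, for $t>0$ the singular values of $Z=Y+tF_Y$ are the numbers $z_i=y_i+tf_i$, in some order. By \eqref{square} it suffices to prove
\begin{equation}\label{goal}
\|X-Z\|^2\geq\sum_{i=1}^n(tf_i)^2,
\end{equation}
with $t=\sigma_K(X)/2$ in (a) and $t=\sigma_K(Y)/\sigma_1(F_Y)$ in (b).

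(a) Put $s=\sigma_K(X)\geq 1$. If $f_i>0$, then $y_i+sf_i\leq y_i+s(1-y_i)\leq s$, and so
\[
(z_i-tf_i,\,z_i+tf_i)=(y_i,\,y_i+sf_i)\subseteq(0,s).
\]
But $X$ has no singular value in $(0,s)$. Hence, for every $i$, all singular values of $X$ are at distance at least $tf_i$ from $z_i$. Now \eqref{mirsky} gives \eqref{goal}, whatever the order of the $z_i$.

(b) For $i\leq K$ we have $f_i=0$ and $z_i=y_i\geq y_K$. For $i>K$ we have $z_i=tf_i\leq y_K$. So the $n-K$ smallest singular values of $Z$ are the numbers $tf_i$ with $i>K$. Those of $X$ vanish, and again \eqref{mirsky} gives \eqref{goal}.
\end{proof}

\section{Low rank recovery under LRIP}\label{sec:unique}

Throughout this section $b=\A X_0+\epsilon$, $\rank X_0=K$ and $s=\sigma_K(X_0)$.

\subsection{On the location of low rank stationary points}

\begin{proposition}\label{local}
Assume that $s\geq1$ and $\alpha s>1$. Every stationary point $Y$ of $\Rreg$ with $\rank Y\leq K$ satisfies
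\[
\|Y-X_0\|\leq\frac{\sqrt\alpha\,\|\epsilon\|}{\alpha s-1}\,s .
\]
\end{proposition}

\begin{proof}
Put $H=X_0-Y$, so that $\rank H\leq2K$ and $F_Y=\A^*(\A H+\epsilon)$. The Cauchy--Schwarz inequality, Proposition \ref{near}(a) with $X=X_0$, and \eqref{lrip} give in turn
\[
\|\A H\|^2-\|\epsilon\|\,\|\A H\|\leq\scal{F_Y,H}\leq\frac{\|H\|^2}{s}\leq\frac{\|\A H\|^2}{\alpha s}.
\]
Hence $\sqrt\alpha\,\|H\|\leq\|\A H\|\leq\alpha s\|\epsilon\|/(\alpha s-1)$.
\end{proof}

\subsection{Uniqueness and global optimality}

\begin{proof}[Proof of Theorems \ref{main} and \ref{more}]
With $\mu=1$, the hypothesis \eqref{hyp2} says that
\[
\|\epsilon\|\leq\tfrac13,\qquad s>\tfrac32,\qquad \alpha s-1>3\sqrt\alpha\,\|\epsilon\|.
\]
By Proposition \ref{local}, every stationary point $Y$ of rank at most $K$ satisfies $\|Y-X_0\|<s/3$. By \eqref{mirsky} it therefore has
\begin{equation}\label{large}
\sigma_K(Y)>2s/3>1\qquad\text{and}\qquad\rank Y=K.
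\end{equation}

Next, consider the set of all $X$ with $\RR(X)\leq\RR(X_0)=K+\|\epsilon\|^2$. Its elements have rank at most $K$, since $\|\epsilon\|<1$, and so it is bounded by \eqref{lrip}. As $\RR$ is lower semi-continuous, it has a global minimizer $X'$, which lies in this set. By Lemma \ref{round}, $X'$ also minimizes $\Rreg$. It is thus stationary and obeys \eqref{large}. Since $\rank X'=K$, the inequality $\RR(X')\leq\RR(X_0)$ becomes $\|\A X'-b\|\leq\|\epsilon\|$. This gives $\sigma_1(F_{X'})\leq\|F_{X'}\|\leq\|\epsilon\|\leq1/3$, as well as the error estimate
\[
\sqrt\alpha\,\|X'-X_0\|\leq\|\A(X'-X_0)\|\leq\|\A X'-b\|+\|\epsilon\|\leq2\|\epsilon\|.
\]

Now let $Y$ be any stationary point of rank at most $K$, and recall that $\sigma_1(F_Y)\leq1$. By \eqref{large}, Proposition \ref{near}(b) applies at both $Y$ and $X'$, so
\begin{align*}
\alpha\|X'-Y\|^2&\leq\|\A(X'-Y)\|^2=\scal{F_Y,X'-Y}+\scal{F_{X'},Y-X'}\\
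&\leq\frac{1+1/3}{2\cdot 2s/3}\,\|X'-Y\|^2=\frac1s\|X'-Y\|^2 .
\end{align*}
Since $\alpha s>1$, we conclude that $Y=X'$.

We saw that global minimizers are stationary and of rank at most $K$. Hence $X'$ is the only global minimizer of $\RR$, and by Lemma \ref{round} also of $\Rreg$. Finally, if $X\neq X'$ and $\rank X\leq K=\rank X'$, then $\RR(X)>\RR(X')$ forces $\|\A X-b\|>\|\A X'-b\|$. Thus $X_B=X'$ is the unique solution of \eqref{best}.
\end{proof}

We end with an example showing that Theorem \ref{more} covers cases outside the earlier criterion \cite[Theorem 5.1]{CGO}. For $\mu=1$, that criterion requires $X_B+F_{X_B}$ to have no singular value in $[\alpha,1/\alpha]$. Take real $2\times2$ matrices, $K=1$, and
\[
\A X=\Big(\frac{x_{11}}2,\frac{x_{12}}2,\frac{x_{21}}2,\frac{9x_{22}}{10}\Big),\qquad
X_0=\operatorname{diag}(7,0),\qquad \epsilon=\Big(0,0,0,\frac13\Big).
\]
Then $\alpha=1/4$ and \eqref{hyp2} holds. Changing the sign of both off-diagonal entries preserves rank and data fit, so by uniqueness $X_B$ is diagonal, and hence equal to $X_0$. The matrix $X_B+F_{X_B}=\operatorname{diag}(7,3/10)$ does have a singular value in $[1/4,4]$.

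\end{document}
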